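# Optimal error rates for the penalized estimate of the number of states in Gaussian linear AR with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine both error rates of the penalized maximum likelihood estimator of the number of states in a Gaussian linear autoregression with Markov regime (AR-MR). The probability of underestimation decays exponentially with the Stein exponent, which no consistent estimator can exceed. The logarithm of the probability of overestimation is equivalent to minus the increment of the penalty, whenever that increment dominates $\log n$. No bound on the number of states or on the parameters is needed, transitions may vanish, and the process may be explosive. The rates hold for all true slopes outside an explicit Lebesgue null set, and an example shows that they can fail inside it. Strong consistency holds outside that set and for every stable model.

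## 1. Introduction

The purpose of this paper is to find how fast penalized maximum likelihood identifies the number of hidden states of a Gaussian AR-MR process, and to show that its rate of underestimation is the best possible.

These processes have been standard in econometrics since Hamilton [10]. Choosing the number of states is a nonregular problem, because a model with too many states is not identifiable. Ríos and Rodríguez [16] state that a penalized likelihood estimator is strongly consistent without a prior bound on the number of states. They assume stability and a known compact parameter set, and they obtain no rate for underestimation.

For hidden Markov models (HMM) on a finite alphabet, more is known. After the work of Finesso [6] and of Liu and Narayan [14], Gassiat and Boucheron [8] proved consistency without a prior bound. They also derived from Stein's lemma a limit on the underestimation exponent of any consistent estimator, and showed that it is attained.

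For continuous observations, most results concern consistency. They cover Gaussian and Poisson HMM (Chambaz, Garivier and Gassiat [4]), location mixtures (Gassiat and van Handel [9]), nonparametric HMM (Lehéricy [12]) and nonidentifiable regressions (Mendes [15]). The Stein exponent was reached by Chambaz [3] for exponential models with independent data, and by Boucheron and Gassiat [1] in some problems of testing an autoregressive order. Fuh and Pang [7] recently obtained a Chernoff-type exponent for BIC in general HMM, optimal among penalized likelihood selectors. They treat a finite list of identifiable models with nonsingular information, which excludes superfluous states. We know of no published result on the Stein exponent for the number of states of a Gaussian AR-MR.

We use the estimator $\widehat m(n)$ of [16], with the fixed compact set replaced by a slowly growing box. Let $m_0$ be the true number of states. We prove that

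$$\log \mathbb P_0(\widehat m(n)\le k)=-nE_k+o(n)\quad(k<m_0),$$

$$\log \mathbb P_0(\widehat m(n)>m_0)=-(1+o(1))\Delta_n+O(\log n).$$

Here $E_k>0$ is the Stein exponent and $\Delta_n$ is the penalty for one extra state. The upper bound on underestimation holds for every sublinear penalty, including BIC. The other statements use penalties heavier than BIC, such as that of [16]; we do not seek the smallest one.

The reason for optimality goes back to Hoeffding [11] and to [8]: when the order is unbounded, a small model is selected only if it withstands a universal family of competitors. Two difficulties are specific to autoregressions. With one expanding regime, exponentially large observations cannot be neglected at the large deviation scale, even in a stable model. On such observations the likelihood is not equicontinuous in the slopes. Section 3 gives a mixture inequality and an approximation theorem that remain valid there. Section 4 contains the main results and Section 5 the proofs. We do not rely on the results of [16], whose mixture inequality contains a term $n/2$ that is too large for our purpose.

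## 2. Definitions and introductory comments

The model is

$$Y_n=\alpha_{X_n}Y_{n-1}+b_{X_n}+\sigma_{X_n}e_n,\qquad n\ge1,\qquad Y_0=y_*. \tag{2.1}$$

The $e_n$ are independent $\mathcal N(0,1)$ variables. The Markov chain $\{X_n\}$ on $\{1,\dots,m\}$ is independent of them, has transition matrix $A$, and $X_1$ has law $\nu$. The *regime* of state $i$ is $\theta_i=(\alpha_i,b_i,\sigma_i)\in\Theta=\mathbb R^2\times(0,\infty)$, and $\alpha_i$ is its *slope*. Let $\Psi_m$ be the set of all $\psi=(\nu,A,\theta_1,\dots,\theta_m)$. We call $\psi$ *ergodic* if $A$ is irreducible and $\nu$ is its invariant law. This places no condition on the slopes.

The true parameter is $\psi_0=(\lambda,A^0,\theta^0_1,\dots,\theta^0_{m_0})$, with law $\mathbb P_0$. We refer to the following conditions.

**A1** $\psi_0$ is ergodic, and no parameter with fewer states gives the same law of $\{Y_n\}$ for every initial value.

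**A2** No product of one or more of the numbers $|\alpha_j^0|$, repetitions allowed, equals $1$.

**A3** $\sum_j\lambda_j\log|\alpha^0_j|<0$.

Condition **A1** defines $m_0$. It allows zero transitions, periodicity and repeated regimes. Condition **A2** holds for Lebesgue-almost every vector of slopes, and always when $\max_j|\alpha_j^0|<1$. The stability condition **A3** serves only as an alternative to **A2**.

Notations

- $f_\theta(y,\cdot)$ is the density of $\mathcal N(\alpha y+b,\sigma^2)$.
- $\mathcal S$ is the set of true slopes, $\lambda_*=\min_j\lambda_j$, and $u_t=Y_t-\alpha^0_{X_t}Y_{t-1}$.
- $\Theta(R)=[-R,R]^2\times[1/R,R]$, and $\Psi_m(R)$ is the set of $\psi\in\Psi_m$ with all regimes in $\Theta(R)$.
- $R_n$ is a fixed sequence with $R_n\to\infty$ and $\log R_n=o(\log n)$.
- $y_r^t=(y_r,\dots,y_t)$, and $D$ is the Kullback–Leibler divergence.
- $c$ and $C$ are positive constants that may change from line to line.

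## 3. The likelihood function

The likelihood of a block $y=y_0^n$ is

$$p_\psi(y)=p_\psi(y_1^n|y_0)=\sum_{x_1^n}\nu_{x_1}\prod_{t=2}^nA_{x_{t-1}x_t}\prod_{t=1}^nf_{\theta_{x_t}}(y_{t-1},y_t).$$

We write $p_0=p_{\psi_0}$. We write $p_{\psi,i}$ when $\nu$ is replaced by the point mass at $i$, and $\bar p_\psi$ when it is replaced by the uniform law. Under **A1**, the conditional density of $Y_{t+1}^{t+L}$ given the past is at most

$$\lambda_*^{-1}p_0(\,\cdot\,|Y_t). \tag{3.1}$$

Put $\mathcal L_n(m)=\max_{\psi\in\Psi_m(R_n)}\log p_\psi(Y_1^n|y_*)$. It is nondecreasing in $m$. It is constant for $m\ge n$, since each observation can then have its own state.

Let $G_n$ be the event that $\min_{a\in\mathcal S}|Y_t-aY_{t-1}|\le n$ for all $t\le n$.

**Theorem 3.1.** *Let $\psi_0\in\Psi_{m_0}$ be arbitrary. For large $n$ we have $\mathbb P_0(G_n^c)\le e^{-cn^2}$, and the following hold.*

1. *There is a set $\mathcal N_n\subset\Theta$ of at most $e^{-4}n^{11/2}$ points such that each $\theta\in\Theta(R_n)$ has a $\tilde\theta\in\mathcal N_n$ with $\tilde\sigma\le2\sigma$ and, on $G_n$,*
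$$f_\theta(Y_{t-1},Y_t)\le e^{4/n}f_{\tilde\theta}(Y_{t-1},Y_t),\qquad 1\le t\le n.$$
2. *For $m\le n$ and $0\le t<n$ there is a conditional density $q_m$ such that, on $G_n$,*
$$\sup_{\psi\in\Psi_m(R_n)}p_\psi(Y_{t+1}^n|Y_t)\le n^{m^2/2+6m+1}\,q_m(Y_{t+1}^n|Y_t).$$

*The threshold for $n$ and the constant $c$ depend on $\psi_0$ only through $m_0$ and a compact set containing its regimes.*

The next theorem constructs the competitors. A *pattern* of length $L$ is a sequence $\omega\in\Theta^L$, with density $f_\omega(y)=\prod_{t=1}^Lf_{\omega_t}(y_{t-1},y_t)$. If $q$ is a mixture of $M$ patterns, its product over consecutive blocks is the likelihood of an AR-MR with $ML$ states: the chain runs through a pattern and then draws the next one. We call a block $y_0^L$ *tame* if $p_0(y)\ge e^{-L^2}$. This does not restrict the size of $y_0$.

**Theorem 3.2.** *Fix $k\ge1$, $E>0$, $s\in(0,1)$ and a compact set $\mathcal K\subset\Theta$. For every large $L$ there is a finite set $\Omega_L$ of patterns of length $L$ with the following property. For $\psi\in\Psi_k$ with regimes in $\mathcal K$, put*

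$$F=\bar p_\psi+e^{-LE}p_0,\qquad H=F^{1-s}p_0^s,\qquad I=\sup_{y_0}\int H\,dy_1^L .$$

*Then some mixture $q$ of patterns in $\Omega_L$ satisfies $q\ge L^{-15}H/I$ on all tame blocks.*

## 4. Penalized estimation of the number of states

The estimator $\widehat m(n)$ is the smallest minimizer of $-\mathcal L_n(m)+pen(n,m)$ over all $m\ge1$. We consider two conditions on the penalty.

**P1** $pen(n,m)$ is nonnegative, nondecreasing in $m$, and $o(n)$ for each $m$.

**P2** For each $k$ and all large $n$, $pen(n,m)-pen(n,k)\ge(m^2/2+8m)\log n$ for every $m>k$.

Under **P1** the estimator exists and $\widehat m(n)\le n$. Both conditions hold for $w_nm^2\log n$ if $w_n\to\infty$ and $w_n\log n=o(n)$. They also hold for the penalty of [16, Theorem 4.2] when its free sequence satisfies $4\le\phi(n)=o(n/\log n)$.

Let $P^n_\psi$ be the law of $Y_1^n$ under $\psi$, and define

$$K(\psi,\psi_0)=\limsup_n\frac1nD(P_\psi^n\|P^n_{\psi_0}),$$

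$$E_k=\inf\{K(\psi,\psi_0):\psi\text{ ergodic with at most }k\text{ states}\}.$$

Explosive models are included in the infimum.

**Theorem 4.1.** *Assume **A1** and let $1\le k<m_0$.*

1. *Let $\widetilde m(n)$ be any estimator such that $\mathbb P_\psi(\widetilde m(n)\le k)\to1$ for every ergodic $\psi$ with at most $k$ states. Then*
$$\liminf_n\frac1n\log\mathbb P_0(\widetilde m(n)\le k)\ge-E_k .$$
2. *Under **A2**, we have $0<E_k<\infty$ and the infimum is attained. Under **A2** and **P1**,*
$$\limsup_n\frac1n\log\mathbb P_0(\widehat m(n)\le k)\le-E_k .$$
*If **P2** also holds, the limit exists and equals $-E_k$.*
3. *Under **P1** and either **A2** or **A3**, almost surely $\widehat m(n)\ge m_0$ for all large $n$.*

Remark: (Fixed parameter sets) Assume **A1**, **A2** and **P1**, and let $E<E_k$. Then every sufficiently large fixed box gives an exponent of at least $E$. Otherwise a piecewise constant sequence $R_n$, growing slowly enough, would contradict part 2.

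The proof rests on four lemmas, in which **A1** is assumed. For $z=(i,y)$, let $P^n_{\psi,z}$ and $P^n_{0,y}$ be the laws on $\mathbb R^n$ with densities $p_{\psi,i}(\cdot|y)$ and $p_0(\cdot|y)$.

**Lemma 4.1.** *For $\psi\in\Psi_k$, the limit*
$$\kappa(\psi)=\lim_n\frac1n\inf_{i,y}D(P^n_{\psi,(i,y)}\|P^n_{0,y})$$
*exists in $[0,\infty]$. Moreover:*

1. *The restriction of $\psi$ to one of its recurrent classes gives an ergodic $\psi^\circ$ with $K(\psi^\circ,\psi_0)\le\kappa(\psi)$.*
2. *If fewer than $m_0$ states of $\psi$ carry a true regime, then $\kappa(\psi)>0$.*

**Lemma 4.2.** *Let $\psi\in\Psi_k$ and $0<E<\kappa(\psi)$. Call $\psi'\in\Psi_k$ admissible if **A2** holds or if $\psi'$ has the same slopes as $\psi$. There are $s\in(0,1/2]$ and $C$ such that, for all admissible $\psi'$ close enough to $\psi$ and all $n$,*
$$\sup_{y_0}\int\bar p_{\psi'}^{\,1-s}p_0^s\,dy_1^n\le Ce^{-snE}.$$

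If **A2** holds, let $T_n$ be the sure event. Otherwise let $T_n=\{\sum_{t<n}v(|Y_t|)\le n\}$, where $v\ge0$ is any fixed nondecreasing unbounded function. A sequence of regimes *escapes* if it eventually leaves every compact subset of $\Theta$. In the next two lemmas, $n$ may run through a subsequence.

**Lemma 4.3.** *If $\theta_n$ escapes, then for all $\eta,\varepsilon>0$,*
$$\frac1n\log\mathbb P_0\big(T_n,\ \#\{t\le n:f_{\theta_n}(Y_{t-1},Y_t)>\eta\}\ge\varepsilon n\big)\to-\infty .$$

For $\psi\in\Psi_k$, let $U_n(\psi)$ be the event that $\widehat m(n)\le k$ and that some maximizer $\widehat\psi$ of the likelihood over $\Psi_k(R_n)$ satisfies

$$\widehat A_{ij}\le e^{k/n}A_{ij},\qquad f_{\widehat\theta_i}(Y_{t-1},Y_t)\le e^{4/n}f_{\theta_i}(Y_{t-1},Y_t)\qquad(i,j\le k,\ t\le n).$$

We compactify in the spirit of Leroux [13]. Fix a regime $\theta_\dagger$ that is not a true one. A sequence $\psi_n\in\Psi_k$ *has limit* $\psi$ if $A_n\to A$ and, for each $i$, either $\theta_{i,n}\to\theta_i$, or $\theta_{i,n}$ escapes and $\theta_i=\theta_\dagger$. Every sequence has a subsequence with a limit.

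**Lemma 4.4.** *Assume **P1** and let $k\ge1$. If $\psi_n\in\Psi_k$ has limit $\psi$, then*
$$\limsup_n\frac1n\log\mathbb P_0(T_n\cap U_n(\psi_n))\le-\kappa(\psi).$$

We turn to overestimation. Put $\Delta_n=pen(n,m_0+1)-pen(n,m_0)$.

**Theorem 4.2.** *Assume **P1** and **P2**.*

1. *For every $\psi_0\in\Psi_{m_0}$ and large $n$,*
$$\mathbb P_0(\widehat m(n)>m_0)\le\min\{2n^{-3},\,n^Ce^{-\Delta_n}\}.$$
*This is uniform over $\psi_0\in\Psi_{m_0}(R)$ for each $R$.*
2. *Under **A1** and **A2**, $\ \log\mathbb P_0(\widehat m(n)>m_0)=-(1+o(1))\Delta_n+O(\log n)$.*
3. *Under **A1** and either **A2** or **A3**, almost surely $\widehat m(n)=m_0$ for all large $n$.*

Condition **A2** cannot be omitted from part 2 of Theorem 4.1.

**Proposition 4.1.** *There is a $\psi_0$ satisfying **A1**, with $m_0=4$ and all slopes equal to $-1$, such that $n^{-1}\log\mathbb P_0(\widehat m(n)\le2)\to0$ for every penalty satisfying **P1** and **P2**.*

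This example is not stable. For stable models that violate **A2** we prove consistency but do not determine the exponent.

## 5. Proofs

**Proof of Theorem 3.1.**

The bound on $\mathbb P_0(G_n^c)$ follows from the Gaussian tails of $u_t$. On $G_n$ we have $|Y_t|\le e^{Cn}$ for $t\le n$. Write $R=R_n\le n$, $h=1/(4n^2R)$ and $d(\alpha)=\min_{a\in\mathcal S}|\alpha-a|$. We use three grids.

- Among the points $a\pm he^{-Cn}(1+h)^j$, with $a\in\mathcal S$ and $j\ge0$, a set of size $O(n^3R)$ provides a $\tilde\alpha$ with $|\tilde\alpha-\alpha|\le h\max\{d(\alpha),e^{-Cn}\}$.
- A grid of size $O(nR^2)$ provides a $\tilde b$ with $|\tilde b-b|\le1/(2nR)$.
- A grid of size $O(n\log R)$ provides a $\tilde\sigma$ with $e^{2/n}\le\tilde\sigma/\sigma\le e^{3/n}$.

Their product $\mathcal N_n$ has at most $n^{5+o(1)}$ points. Let $z=Y_t-\alpha Y_{t-1}-b$, and define $\tilde z$ likewise. On $G_n$ we have $d(\alpha)|Y_{t-1}|\le|z|+2n$, so $|\tilde z|\le(1+1/n)|z|+\sigma/n$. By Cauchy–Schwarz,
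$$\tilde z^2/\sigma^2\le(1+1/n)^3(z^2/\sigma^2+1/n).$$
Hence $\tilde z^2/\tilde\sigma^2\le z^2/\sigma^2+1/n$, which gives part 1.

For part 2 we use the Krichevsky–Trofimov mixture, as in [14, 8]. The probability of a word of length at most $n$ under any i.i.d. law on $m$ letters exceeds its Dirichlet$(1/2,\dots,1/2)$ mixture probability by a factor of at most
$$\prod_{r=0}^{n-1}\frac{2r+m}{2r+1}\le m\,n^{(m-1)/2};$$
see [5]. Define $q_m$ by drawing the first state uniformly, the rows of $A$ independently from this Dirichlet law, and the regimes independently and uniformly from $\mathcal N_n$. Comparing the two densities path by path, their ratio on $G_n$ is at most
$$e^4|\mathcal N_n|^m\,m^{m+1}n^{m(m-1)/2}\le n^{m^2/2+6m+1}.\qquad\square$$

**Proof of Theorem 3.2.**

All constants are uniform in $\psi$. For a true hidden path $x=x_1^L$, let $\lambda(x)$ be its probability, $f_x$ the density of its pattern, and $a_t=\alpha^0_{x_t}$. Put $H_x=\lambda(x)f_x(F/p_0)^{1-s}$, so that $H=\sum_xH_x$.

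Say that $x$ *fits* $y$ if $|y_t-a_ty_{t-1}|\le L^2$ for all $t$. The other paths contribute at most $C^Le^{-cL^4}$ to $p_0(y)$. Hence, for tame $y$,

$$\sum_{x\text{ fits }y}H_x(y)\ge H(y)/2. \tag{5.1}$$

*Step 1: comparison of two blocks.* Let $\mathcal D$ be the set of differences $\alpha-a$, where $\alpha$ is a slope of $\psi$ or $\psi_0$ and $a\in\mathcal S$. Say that $y'$ *shadows* $y$ along $x$ if, for $1\le t\le L$:

(a) $|(y_t-a_ty_{t-1})-(y'_t-a_ty'_{t-1})|\le L^{-6}$;

(b) for each $d\in\mathcal D$, either $|d(y_{t-1}-y'_{t-1})|\le L^{-6}$ or $\min\{|dy_{t-1}|,|dy'_{t-1}|\}\ge L^3$.

Suppose this holds, $y$ is tame and $x$ fits $y$. The residual at time $t$ of a regime of $\psi$ or $\psi_0$ is $(y_t-a_ty_{t-1})-dy_{t-1}-b$, with $d=\alpha-a_t$.

In the second alternative of (b), the one-step densities at $y$ and $y'$ are both at most $e^{-L^5}$. Otherwise the two residuals are at most $2L^3$ in modulus and differ by at most $2L^{-6}$, so the log-densities differ by at most $L^{-2}$. Summing over paths gives
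$$p(y')\le e^{1/L}p(y)+C^Le^{-L^5}\qquad\text{for }p\in\{p_0,\bar p_\psi\},$$
and the same with $y$ and $y'$ exchanged. By tameness, $p_0(y')\le2p_0(y)$ and $F(y')\ge F(y)/2$. The case $d=0$ gives $f_x(y')\ge f_x(y)/2$. Therefore

$$H_x(y')\ge H_x(y)/8. \tag{5.2}$$

*Step 2: cells.* Put $\delta=L^{-12}$ and
$$\mathcal Z=[-1,1]\cup\bigcup_{d\in\mathcal D\cup\{1\}}\{y:e^{-L^2}\le|dy|\le e^{L^2}\}.$$
There is a set $\mathcal Y$ of $O(L^{14})$ points in which every real $y_0$ has a representative $\hat y_0$, in the following sense. If $y_0\in\mathcal Z$, then $|y_0-\hat y_0|\le\delta\max\{1,|\hat y_0|\}$. If not, $y_0$ and $\hat y_0$ lie in the same component of $\mathcal Z^c$.

Given $\hat y_0\in\mathcal Y$, a path $x$ and $w\in(\delta\mathbb Z)^L$, define recursively
$$\beta_t=a_t\mathbb 1\{|\hat y_{t-1}|>L^4\},\qquad\hat y_t=\beta_t\hat y_{t-1}+w_t.$$
The associated *cell* is the set of blocks $y$ with $y_t-\beta_ty_{t-1}-w_t\in[-\delta/2,\delta/2)$ for all $t$. Note that $\beta_t$ depends on $w$ only through $w_1^{t-1}$. So for fixed $\hat y_0$, $x$ and starting value, the cells partition $\mathbb R^L$ into sets of volume $\delta^L$.

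Let $x$ fit $y$, let $\hat y_0$ represent $y_0$, and let $w$ index the cell of $y$. We claim that $|w_t|\le L^5$ for all $t$, and that every $y'$ in this cell with $y'_0=\hat y_0$ shadows $y$.

Suppose first that $y_0\in\mathcal Z$, and put $\rho_t=|y_t-\hat y_t|/\max\{1,|\hat y_t|\}$. If $\beta_t=0$, then $\rho_t\le\delta$. If $\beta_t\ne0$, then $|w_t|\le L^2+1$ and $|\hat y_t|\ge(1-1/L)|a_t\hat y_{t-1}|$, so
$$\rho_t\le\rho_{t-1}/(1-1/L)+\delta.$$
Thus $\rho_t\le8L\delta$ for all $t$. The same holds for $y'$, and hence
$$|y_t-y'_t|\le16L^{-11}\max\{1,|\hat y_t|\}.$$
Property (b) follows by distinguishing whether or not $|d|\max\{1,|\hat y_{t-1}|\}\le2L^3$. Property (a) and the bound on $w_t$ are immediate if $\beta_t=a_t$. If $\beta_t\ne a_t$, they follow from $|\hat y_{t-1}|\le L^4$.

Suppose next that $y_0\notin\mathcal Z$, so that $|y_0|,|\hat y_0|>e^{L^2}$. Let $t^*$ be the first time with $a_t=0$, or $\infty$ if there is none. By induction, for $t\le\min\{t^*,L\}$ we have $\beta_t=a_t$, and the ratios $|y_{t-1}/y_0|$, $|\hat y_{t-1}/\hat y_0|$ and $|y'_{t-1}/\hat y_0|$ lie in $[C^{-t},C^t]$. For each $d$, the numbers $|dy_0|$ and $|d\hat y_0|$ are both below $e^{-L^2}$ or both above $e^{L^2}$. This proves the claim up to time $t^*$. If $t^*\le L$, then $\rho_{t^*}\le\delta$ and the previous argument takes over.

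*Step 3: the mixture.* Choose a finite Gaussian mixture density $\mu$ with $\mu\ge2^{-1/L}/\delta$ on $[-\delta/2,\delta/2]$. One is obtained by smoothing the uniform law on a slightly longer interval with a narrow Gaussian and taking a Riemann sum.

Let $W(\hat y_0,x,w)$ be the integral of $H_x$ over the cell, with starting value $\hat y_0$. Set
$$\tilde q(y)=\sum_{\hat y_0,\,x,\,w:\ \max_t|w_t|\le L^5}W(\hat y_0,x,w)\prod_{t=1}^L\mu(y_t-\beta_ty_{t-1}-w_t).$$
This is a nonnegative combination of patterns from a finite set that does not depend on $\psi$. Its total weight is at most $|\mathcal Y|I$.

If $y$ is tame and $x$ fits $y$, then by (5.2) the corresponding term is at least $(\delta^LH_x(y)/8)(\delta^{-L}/2)$. By (5.1), $\tilde q(y)\ge H(y)/32$. Normalizing $\tilde q$ completes the proof. $\square$

**Proof of Lemma 4.1.**

We begin with three tools, which are also used for Lemma 4.2.

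*Divergences.* For $0<s<1$ let $D_s(P\|Q)=-s^{-1}\log\int p^{1-s}q^s$, the Rényi divergence of order $1-s$, and let $D_0=D$. These divergences are nonnegative and do not increase under measurable maps. Also $D_s\uparrow D$ as $s\downarrow0$, and $D_s$ is continuous in total variation for $s>0$; see [19]. Consequently, if $s_r\to0$ and $P_r\to P$, $Q_r\to Q$ in total variation, then

$$\liminf_rD_{s_r}(P_r\|Q_r)\ge D(P\|Q). \tag{5.3}$$

We also recall that, for every event $B$,

$$D(P\|Q)\ge P(B)\log(1/Q(B))-\log2. \tag{5.4}$$

For $z=(i,y)$ put $g_n^s(z)=D_s(P^n_{\psi,z}\|P^n_{0,y})$, $g_n=g_n^0$ and $\gamma_n=\inf_zg_n(z)$.

*Cutting into blocks.* Under $\psi$, the pair $Z_t=(X_{t+1},Y_t)$ is a Markov chain. Start it at $z$ and let $\Lambda_n=\log(p_{\psi,i}/p_0)(Y_0^n)$. Cut $\{1,\dots,n\}$ into blocks $\{t_r+1,\dots,t_r+\ell_r\}$.

Bound $p_0$ from above, block by block, using (3.1). Bound $p_{\psi,i}$ from below by the product of the joint densities, given $Z_{t_r}$, of the block and the next hidden state. For $k$ nonnegative numbers we have $\sum_jh_j^{1-s}\le k^s(\sum_jh_j)^{1-s}$, and a hidden state has entropy at most $\log k$. With $c_0=\log(k/\lambda_*)$, successive conditioning therefore gives

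$$g_n(z)\ge\sum_r\big(\mathbb E_zg_{\ell_r}(Z_{t_r})-c_0\big), \tag{5.5}$$

$$\mathbb E_z\exp\Big(-s\Lambda_n+s\sum_r\big(g^s_{\ell_r}(Z_{t_r})-c_0\big)\Big)\le1. \tag{5.6}$$

By (5.5), $\gamma_n-2c_0$ is superadditive. Hence $\kappa=\kappa(\psi)$ exists.

*Distant starting points.* Given a trajectory from $y_0=y$, let $\hat a_t$ be the slope of $\psi$ or $\psi_0$ closest to $y_t/y_{t-1}$. Define a new trajectory by
$$y'_0=y_*,\qquad y'_t=y_t+\hat a_t(y'_{t-1}-y_{t-1}).$$
Fix $n$ and let $|y|\to\infty$. Under either model, with probability tending to one, $\hat a_t$ is the slope in force up to and including the first zero slope. From that time on $y'_t=y_t$. So $y'$ is the trajectory from $y_*$ driven by the same states and noise. We conclude that

$$\text{the images of }P^n_{\psi,(i,y)},\ P^n_{0,y}\text{ tend to }P^n_{\psi,(i,y_*)},\ P^n_{0,y_*}\text{ in total variation.} \tag{5.7}$$

*Part 1.* We may assume $\kappa<\infty$. We use the invariant measure argument behind semi-uniform ergodic theorems, cf. [18].

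Add a point $\infty$ to $\mathbb R$. From $(i,\infty)$, let the next observation be $\infty$ if $\alpha_i\ne0$, and $\mathcal N(b_i,\sigma_i^2)$ otherwise. Then $Z$ is a Feller chain on a compact space. Set $g_n(i,\infty)=\liminf_{|y|\to\infty}g_n(i,y)$. By (5.3) and (5.7), $g_n$ is lower semicontinuous and $g_n(i,\infty)\ge g_n(i,y_*)$.

Choose $z_N$ with $g_N(z_N)\le\gamma_N+1$. Apply (5.5) with blocks of length $\ell$, apart from the two ends, and sum over the $\ell$ possible offsets:
$$\sum_{t=0}^{N-\ell}\mathbb E_{z_N}g_\ell(Z_t)\le\ell(\gamma_N+1)+c_0(N+2\ell).$$
Let $\pi$ be a weak limit point of the average of the laws of $Z_0,\dots,Z_{N-1}$ started at $z_N$. It is invariant, and $\int g_\ell\,d\pi\le\ell\kappa+c_0$ for every $\ell$. Thus

$$g_n-\gamma_n\ge0,\qquad\int(g_n-\gamma_n)\,d\pi=o(n). \tag{5.8}$$

If $\pi$ is carried by the points at infinity, it charges $(j,\infty)$ for every $j$ in some recurrent class $\mathcal C$. Then $g_n(j,y_*)\le g_n(j,\infty)\le n\kappa+o(n)$ for $j\in\mathcal C$.

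Otherwise, by invariance, there is a recurrent class $\mathcal C$ such that $\pi(\{j\}\times\cdot)$ charges every real interval for all $j\in\mathcal C$. For each $y'$, we have $f_{\theta_j}(y,y')\ge cf_{\theta_j}(y_*,y')$ for all $y$ in one of the intervals $[y_*-1,y_*]$ and $[y_*,y_*+1]$. Hence the law of $Z_1$ started at $(j,y_*)$ is at most $C\pi$. Stationarity of $\lambda$ gives
$$p_0(y_1^{n+1}|y_*)\ge p_0(y_2^{n+1}|y_1)\min_lf_{\theta_l^0}(y_*,y_1).$$
By convexity of $D$ and (5.8),
$$g_{n+1}(j,y_*)\le C+\mathbb E_{(j,y_*)}g_n(Z_1)\le n\kappa+o(n).$$

In both cases, averaging over the invariant law on $\mathcal C$ and using convexity proves part 1.

*Part 2.* Suppose $\kappa=0$, so that $K(\psi^\circ,\psi_0)=0$. We show that the sequence of regimes $\{\theta_{X_t}\}$ has the same law under $\psi^\circ$ and $\psi_0$. If not, some pattern $\omega$ of length $\ell$ has probabilities under the two models that differ by $5\varepsilon>0$.

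Let $\mathcal R$ be the finite set of regimes of the two models. Two distinct regimes give the same density $f_\theta(y,\cdot)$ for at most one $y$. Cover these points by a bounded open set $B$, so small that $\int_Bf_\theta(y,y')dy'\le\varepsilon$ for all $y$ and all $\theta\in\mathcal R$.

Distinct Gaussian densities are linearly independent on $B^c$, by analyticity. So for $y\notin B$ the Gram matrix of $\{f_\theta(y,\cdot)\}_{\theta\in\mathcal R}$ in $L^2(B^c)$ is positive definite. It is continuous in $y$. As $|y|\to\infty$ it tends to a positive definite block diagonal matrix, with one block for each slope. Its inverse is therefore bounded on $B^c$. This yields bounded functions $\chi_\theta(y,y')$, vanishing if $y\in B$ or $y'\in B$, such that
$$\int\chi_\theta(y,y')f_{\theta'}(y,y')\,dy'=\mathbb 1\{\theta=\theta'\}\qquad(y\notin B,\ \theta,\theta'\in\mathcal R).$$

Put $V_t=\prod_{r=1}^\ell\chi_{\omega_r}(Y_{t+r-1},Y_{t+r})$. Let $M_t$ be the indicator that the regimes at times $t+1,\dots,t+\ell$ form $\omega$. Under either model,
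$$\mathbb E(V_t\mid X,Y_1^t)=\mathbb 1\{Y_t\notin B\}M_t,$$
so $\mathbb E(V_t\mid X,Y_1^{t-1})$ is within $\varepsilon$ of $M_t$.

Apply Azuma's inequality along residue classes modulo $\ell+1$, and the exponential law of large numbers for finite irreducible chains. Under each model, $n^{-1}\sum_{t=1}^{n-\ell}V_t$ is within $2\varepsilon$ of the probability of $\omega$, except with probability $Ce^{-cn}$. Now (5.4) gives $K(\psi^\circ,\psi_0)>0$, a contradiction.

Hence every state of $\psi^\circ$ carries a true regime, and $\psi^\circ$ gives the same law of $\{Y_n\}$ as $\psi_0$ for every initial value. By **A1** it has at least $m_0$ states. $\square$

Minimality was used only in the last sentence. Any $\psi$ that gives the same law as $\psi_0$ has $\kappa(\psi)=0$, because $\nu_ip_{\psi,i}\le p_0$. So the argument also shows that an ergodic $\psi_0$ with distinct regimes satisfies **A1**.

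**Proof of Lemma 4.2.**

Fix $E'\in(E,\kappa(\psi))$ and $\ell\ge k$ with $\gamma_\ell>C_1:=E'\ell+c_0$. Call a state *neutral* if it lies on a closed walk of $A$ along which the product of the slopes has modulus $1$. For $\psi'$ with slopes $\alpha'_j=\alpha_j+\epsilon_j$, put
$$\mathcal W=\{(i,y):i\text{ is not neutral, and }\delta\le|\epsilon_jy|\le1/\delta\text{ for some }j\}.$$
Write $g_n^s(\psi',z)$ for the divergence computed with $\psi'$.

*Step 1.* We claim that there is a $\delta\in(0,1)$ such that $g^s_\ell(\psi',z)\ge C_1$ whenever $0<s\le\delta$, $\psi'$ is admissible and within $\delta$ of $\psi$, and $z\notin\mathcal W$.

Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence along which $z=(i,y)$ has $i$ fixed and $y$ convergent in $\mathbb R\cup\{\infty\}$. A finite limit contradicts (5.3), since $\gamma_\ell>C_1$. So $|y|\to\infty$.

Call $j$ *accessible* if there is a path $i=x_1,\dots,x_t=j$ of positive $A$-probability with $t\le\ell$ and $\alpha_{x_1}\cdots\alpha_{x_{t-1}}\ne0$.

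Suppose that $\epsilon_jy\to0$ for every accessible $j$. Under $\psi$, we have $Y_{t-1}=O_P(|y|)$, and $Y_{t-1}=O_P(1)$ once a zero slope has occurred. Hence $\epsilon_{X_t}Y_{t-1}\to0$ in probability for $t\le\ell$. Coupling step by step shows that the total variation distance between $P^\ell_{\psi',z}$ and $P^\ell_{\psi,z}$ tends to zero. Then (5.7) and (5.3) give $\liminf g^s_\ell(\psi',z)\ge\gamma_\ell$, a contradiction.

In the remaining case the slopes of $\psi'$ and $\psi$ differ, so **A2** holds. Along a further subsequence, some accessible $j$ satisfies
$$\min_{a\in\mathcal S}|(\alpha'_j-a)y|\to\infty .$$
Indeed, if $i$ is not neutral, then $z\notin\mathcal W$ forces $|\epsilon_jy|\to\infty$ for some accessible $j$. If $i$ is neutral, then by **A2** its closed walk contains a state with $\alpha_j\notin\mathcal S$, and this state is accessible because $\ell\ge k$.

The path leading to $j$ has probability bounded below under $\psi'$. On that path, $Y_{t-1}/y$ tends in probability to a nonzero constant, so $\min_{a\in\mathcal S}|Y_t-aY_{t-1}|\to\infty$. Under $P^\ell_{0,y}$ the same variable is at most $|u_t|$. We thus obtain events whose probability is bounded below under $\psi'$ and tends to zero under $\psi_0$. Applying (5.3) to their indicators gives $g^s_\ell(\psi',z)\to\infty$, again a contradiction.

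*Step 2.* Fix this $\delta$, let $L$ be a multiple of $\ell$, and put $J=\#\{0\le t<L:Z_t\in\mathcal W\}$. For each pair $(i,j)$ in the definition of $\mathcal W$, apply the Markov property at the first visit to the corresponding set. As $\psi'\to\psi$, the observation $y$ at that visit is uniformly large, and the ratios $Y_t/y$ of the restarted process converge in law to products of slopes. Hence
$$\limsup_{\psi'\to\psi}\sup_z\mathbb E_{\psi',z}J\le k\sum_{i\text{ not neutral}}\ \sum_{t<L}\mathbb P_{\psi,i}\big(X_{t+1}=i,\ \delta^2\le|\alpha_{X_1}\cdots\alpha_{X_t}|\le\delta^{-2}\big).$$

At successive returns to $i$, the logarithm of the modulus of the product is a random walk, killed if a zero slope occurs or if there is no further return. Its steps are nonzero because $i$ is not neutral. The probability that such a walk lies in a fixed bounded interval tends to zero. This is clear for a killed or deterministic walk, and otherwise follows from the Kolmogorov–Rogozin inequality. So the right side is $o(L)$.

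*Step 3.* By (5.6) and Step 1, $\mathbb E_{\psi',z}e^{-s\Lambda_L-sC_1J}\le e^{-sE'L}$ for $s\le\delta$. Cauchy–Schwarz and Hoeffding's lemma give
$$g_L^{s/2}(\psi',z)\ge E'L-\frac1s\log\mathbb E_{\psi',z}e^{sC_1J}\ge E'L-C_1\mathbb E_{\psi',z}J-sC_1^2L^2/8 .$$
Choose $L$ large, then the neighbourhood of $\psi$ small, then $s$ small, so that this is at least $EL+c_0$ for all $z$. Applying (5.6) with blocks of length $L$ gives $g_n^{s/2}(\psi',z)\ge En-C$ for all $n$ and $z$. Finally rename $s/2$ as $s$ and use $\bar p_{\psi'}^{\,1-s}\le\sum_ip_{\psi',i}^{1-s}$. $\square$

**Proof of Lemma 4.3.**

If $n$ adapted events each have conditional probability at most $p$, then at least $\varepsilon n$ of them occur with probability at most $2^np^{\varepsilon n}$. Also, the conditional density of $Y_t$ given the past is bounded. By passing to subsequences, it suffices to treat the following cases.

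If $\sigma_n\to\infty$, no time is counted for large $n$. If $\sigma_n\to0$, the set $\{y':f_{\theta_n}(y,y')>\eta\}$ has length tending to zero uniformly in $y$, and the preceding bound applies.

Suppose that $\sigma_n$ stays in a compact subset of $(0,\infty)$. Fix an integer $h>3m_0/\varepsilon$ and any $Q>0$. For $M$ large, outside an event of probability $e^{-Qn}$, at most $\varepsilon n/(3h)$ times have $|u_t|>M$. At every other counted time,
$$|(\alpha_n-a)Y_{t-1}+b_n|\le M',\qquad a=\alpha^0_{X_t},$$
where $M'$ does not depend on $n$. If $|\alpha_n|\to\infty$, this places $Y_{t-1}$ in a deterministic set of vanishing length, and we conclude as before.

It remains to treat bounded $\alpha_n$ with $|b_n|\to\infty$. Then $Y_{t-1}=(1+o(1))\,b_n/(a-\alpha_n)$, whose modulus tends to infinity. If **A2** fails, there are only $o(n)$ such times on $T_n$.

If **A2** holds, split time into windows of length $h$ and consider a window in which $|u_t|\le M$ throughout. Two counted times $t<t'$ in it with the same $a$ would give
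$$1+o(1)=Y_{t'-1}/Y_{t-1}=\alpha^0_{X_t}\cdots\alpha^0_{X_{t'-1}}+o(1).$$
There are finitely many such products, so for large $n$ this contradicts **A2**. The total count is then at most $\varepsilon n/3+m_0(n/h+1)<\varepsilon n$. Since $Q$ is arbitrary, the lemma follows. $\square$

**Proof of Lemma 4.4.**

We may assume $\kappa(\psi)>0$. Fix $0<E<\kappa(\psi)$. Let $\psi'_n$ have transition matrix $A_n$, the initial law of $\psi$, and regime $\theta_\dagger$ at the escaping states. At the other states its regime is $\theta_{i,n}$ if **A2** holds, and $\theta_i$ if not. Then $\psi'_n$ is admissible and converges to $\psi$.

Take $s$ from Lemma 4.2, fix a large $L$, and put $F_n=\bar p_{\psi'_n}+e^{-LE}p_0$ on blocks of length $L$. Since $s\le1/2$, Lemma 4.2 gives $\int F_n^{1-s}p_0^s\le Ce^{-sLE}$ for large $n$. By Theorem 3.2 there is a mixture $q$ of patterns in $\Omega_L$, depending on $n$, such that on tame blocks

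$$q\ge L^{-16}F_n\,\xi^{-s},\qquad\text{where }\xi=e^{-LE}F_n/p_0. \tag{5.9}$$

Split the sample into an initial piece of length less than $L$ and $N=\lfloor n/L\rfloor$ blocks of length $L$. Call $t$ *regular* if $f_{\theta_{i,n}}\le f_{\theta'_{i,n}}+\eta$ at $(Y_{t-1},Y_t)$ for every $i$. Call a block *good* if it is tame and all its times are regular. The one-step densities of $\psi'_n$ are uniformly bounded. So for small $\eta=\eta(L)$, every good block satisfies
$$\bar p_{\psi_n}\le\bar p_{\psi'_n}+e^{-LE-L^2}\le F_n.$$
On $U_n(\psi_n)$ it follows that $\bar p_{\widehat\psi}\le2F_n$ on good blocks, for large $n$.

On $T_n$ there are at most $N/L$ irregular times, outside an event whose probability decays faster than any exponential. For escaping states this is Lemma 4.3. The other states matter only when **A2** fails. In that case $f_{\theta_{i,n}}\to f_{\theta_i}$ uniformly on $[-M,M]\times\mathbb R$ for each $M$, and on $T_n$ at most $n/v(M)$ times have $|Y_{t-1}|>M$.

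Now consider the model that uses $\bar p_{\widehat\psi}$ on the initial piece and $(\bar p_{\widehat\psi}+q)/2$ on each block. On a block, $\bar p_{\widehat\psi}$ is a mixture of $k^L$ patterns. So for large $n$ this model belongs to $\Psi_{m'}(R_n)$, where $m'=L(2k^L+|\Omega_L|)$ does not depend on $n$.

If $\widehat m(n)\le k$, then $\mathcal L_n(m')\le\mathcal L_n(k)+pen(n,m')$. Also, $p_{\widehat\psi}$ is at most the product of $k\bar p_{\widehat\psi}$ over the pieces. Therefore, on $U_n(\psi_n)$,
$$\prod_{\text{blocks}}\big(1+q/\bar p_{\widehat\psi}\big)\le(2k)^{N+1}e^{pen(n,m')}.$$
By (5.9) and **P1**, for $L>4k$ and large $n$ this implies
$$\prod_{\text{good blocks}}\xi\ge L^{-17N/s}.$$

On each block put $\zeta=\xi+e^{-LE}+\mathbb 1\{\text{the block is not tame}\}$. If $U_n(\psi_n)$ occurs and at most $N/L$ times are irregular, then
$$\prod_{\text{blocks}}\zeta\ge L^{-17N/s}e^{-NE}.$$
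By (3.1), the conditional probability that a block is not tame is at most
$$\lambda_*^{-1}e^{-L^2/2}\int\sqrt{p_0}\le C^Le^{-L^2/2},$$
and the conditional mean of $\xi$ is at most $2\lambda_*^{-1}e^{-LE}$. So the conditional mean of $\zeta$ is at most $Ce^{-LE}$. Markov's inequality yields
$$\limsup_n\frac1n\log\mathbb P_0(T_n\cap U_n(\psi_n))\le-E+\frac{\log C+E+17s^{-1}\log L}{L}.$$
Neither $s$ nor $C$ depends on $L$. Let $L\to\infty$, and then $E\uparrow\kappa(\psi)$. $\square$

**Proof of Theorem 4.1.**

Part 1 is the Stein argument of [8]: apply (5.4) to $P^n_\psi$, $P^n_{\psi_0}$ and the event $\{\widetilde m(n)\le k\}$, and optimize over $\psi$.

For the other parts, round the entries of a transition matrix up to multiples of $1/n$ and renormalize its rows. Together with part 1 of Theorem 3.1, this gives a set $\mathcal M_n\subset\Psi_k$ of polynomial size such that
$$\{\widehat m(n)\le k\}\cap G_n\subset\bigcup_{\psi\in\mathcal M_n}U_n(\psi).$$
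Let $\psi_n\in\mathcal M_n$ maximize $\mathbb P_0(T_n\cap U_n(\cdot))$. Take a subsequence that realizes the upper limit below, and a further one along which $\psi_n$ has a limit $\psi$. Lemmas 4.4 and 4.1 give

$$\limsup_n\frac1n\log\mathbb P_0(T_n,\ \widehat m(n)\le k)\le-\kappa(\psi)\le-K(\psi^\circ,\psi_0)\le-E_k, \tag{5.10}$$

and $\kappa(\psi)>0$ because $k<m_0$.

Under **A2**, $T_n$ is the sure event, so (5.10) is the upper bound in part 2. Suppose **P2** also holds. Part 1 of Theorem 4.2, whose proof uses only Theorem 3.1, shows that part 1 of the present theorem applies to $\widehat m(n)$. Hence the limit exists and all the inequalities in (5.10) are equalities. Since such penalties exist, $E_k$ is positive and attained. It is finite: take for $\psi$ an i.i.d. $\mathcal N(0,1)$ sequence and use $-\log p_0\le C\sum_t(1+Y_{t-1}^2+Y_t^2)$.

For part 3, (5.10) and Borel–Cantelli show that $T_n\cap\{\widehat m(n)<m_0\}$ occurs finitely often. This settles the case **A2**. Under **A3**, equation (2.1) has a stationary ergodic solution $\tilde Y$, and $Y_t-\tilde Y_t\to0$ almost surely (Brandt [2]). Choose $v$ Lipschitz with $\mathbb Ev(|\tilde Y_0|)<1$. By the ergodic theorem, $T_n$ occurs for all large $n$, almost surely. $\square$

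**Proof of Theorem 4.2.**

*Part 1.* For large $n$ we have $\psi_0\in\Psi_{m_0}(R_n)$. Then $\widehat m(n)=m$ implies
$$\mathcal L_n(m)-\log p_0\ge pen(n,m)-pen(n,m_0).$$
Theorem 3.1 and Markov's inequality for $q_m/p_0$ give
$$\mathbb P_0(\widehat m(n)=m,\ G_n)\le n^{m^2/2+6m+1}e^{-pen(n,m)+pen(n,m_0)}.$$
Sum over $m_0<m\le n$ and add $e^{-cn^2}$. By **P2** with $k=m_0$, the terms are at most $n^{1-2m}$, which gives the first bound. By **P2** with $k=m_0+1$, the terms with $m>m_0+1$ are at most $n^{1-2m}e^{-\Delta_n}$, which gives the second. Uniformity comes from Theorem 3.1.

*Part 2.* Only the lower bound remains. Fix $\varepsilon>0$ and put
$$C_2=m_0^2/2+6m_0+2,\qquad\tau_n=\frac1{\log R_n},\qquad N=\Big\lceil\frac{(1+\varepsilon)(\Delta_n+C_2\log n)}{\log R_n}\Big\rceil .$$
Let $S$ be the event that $|Y_t|\le1/R_n$ for $1\le t\le N$. Then
$$\log\mathbb P_0(S)\ge N\log(c/R_n)=-(1+\varepsilon+o(1))(\Delta_n+C_2\log n),$$
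and in particular $\mathbb P_0(S)\ge e^{-o(n)}$.

Write $p'=p_0(Y_{N+1}^n|Y_N)$. Add to $\psi_0$ an initial state with regime $(0,0,1/R_n)$. At each step the chain leaves this state with probability $1/2$, and it then enters the true states with law $\lambda$. This model shows that, on $S$,
$$\mathcal L_n(m_0+1)\ge N\log(cR_n)+\log p'.$$

Let $S'$ be the part of $S$ on which $q_{m_0}(Y_{N+1}^n|Y_N)\le np'$. By (3.1) and Markov's inequality, $\mathbb P_0(S')\sim\mathbb P_0(S)$. On $S'\cap G_n$, every $\psi\in\Psi_{m_0}(R_n)$ with $\min_i\sigma_i\ge\tau_n$ satisfies, for large $n$,
$$\log p_\psi\le-N\log\tau_n+C_2\log n+\log p'<\mathcal L_n(m_0+1)-\Delta_n .$$

So on $S'\cap G_n$, the event $\widehat m(n)\le m_0$ leaves two possibilities.

- We have $\widehat m(n)<m_0$. This is exponentially unlikely by Theorem 4.1.
- We have $\widehat m(n)=m_0$, and the maximizer has some $\sigma_i<\tau_n$. Then $U_n(\psi)$ occurs, with $k=m_0$, for a point $\psi\in\mathcal M_n$ having some $\sigma_i\le2\tau_n$. Every limit of such points has a state with regime $\theta_\dagger$, so it has $\kappa>0$ by Lemma 4.1. The argument for (5.10) shows that this possibility is also exponentially unlikely.

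Hence $\mathbb P_0(\widehat m(n)>m_0)\ge\mathbb P_0(S)/2$ for large $n$. Let $\varepsilon\to0$.

*Part 3.* Combine part 1, Borel–Cantelli and part 3 of Theorem 4.1. $\square$

**Proof of Proposition 4.1.**

Let $\xi_t$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise, so that $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=2$. Under $\psi_0$ the state is $(\varepsilon_t,\xi_t)$, where $\varepsilon_t$ is an alternating sign with uniform initial value. The regime is $(-1,\varepsilon_t\xi_t,1)$. The four regimes are distinct, so **A1** holds with $m_0=4$.

Let $\psi_n$ be the two-state model with state $\xi_t$ and regime $(-1-n^{-1/2}\xi_t,0,1)$. Put $W_t=n^{-1/2}(-1)^tY_t$ and $d_t=\sqrt n\,(W_t-W_{t-1})$. Let $\mu_w$ be the density of $w\xi_1+e_1$.

Under $\psi_n$, the conditional density of $d_t$ is $\mu_{W_{t-1}}$. Under $\psi_0$, given $\varepsilon_t=(-1)^t$, it is $\mu_1$. Therefore
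$$\log\frac{p_{\psi_n}}{p_0}\le\log2+\sum_{t=1}^n\log\frac{\mu_{W_{t-1}}(d_t)}{\mu_1(d_t)} .$$

Under $\psi_n$, the process $W_{\lfloor nu\rfloor}$, $0\le u\le1$, converges weakly to the diffusion $dW=\sqrt{1+2W^2}\,dB$ started at $0$ [17, Chapter 11]. This diffusion is nondegenerate, so its law has full support among continuous paths from $0$. Hence, for each $\epsilon>0$, the event $\sum_{t<n}(W_t-1)^2<\epsilon n$ has probability bounded below for large $n$.

By convexity, the conditional mean of the $t$-th summand above is $D(\mu_{W_{t-1}}\|\mu_1)\le(W_{t-1}-1)^2$. Its conditional variance is bounded while $W_{t-1}$ is bounded, and $\max_{t\le n}|W_t|$ is tight. So the centred sum is $o_P(n)$.

By the uniformity in part 1 of Theorem 4.2, $\mathbb P_{\psi_n}(\widehat m(n)\le2)\to1$. Thus the event $\{\widehat m(n)\le2,\ p_0\ge e^{-2\epsilon n}p_{\psi_n}\}$ has $\psi_n$-probability at least $c(\epsilon)>0$ for large $n$. It follows that $\mathbb P_0(\widehat m(n)\le2)\ge c(\epsilon)e^{-2\epsilon n}$, and $\epsilon$ is arbitrary. $\square$

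## References

[1] Boucheron, S. and Gassiat, E. (2006). Error exponents for AR order testing. *IEEE Trans. Inform. Theory* **52**, 472–488.

[2] Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* **18**, 211–220.

[3] Chambaz, A. (2006). Testing the order of a model. *Ann. Statist.* **34**, 1166–1203.

[4] Chambaz, A., Garivier, A. and Gassiat, E. (2009). A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. *J. Statist. Plann. Inference* **139**, 962–977.

[5] Davisson, L., McEliece, R., Pursley, M. and Wallace, M. (1981). Efficient universal noiseless source codes. *IEEE Trans. Inform. Theory* **27**, 269–279.

[6] Finesso, L. (1990). *Consistent estimation of the order for Markov and hidden Markov chains.* Ph.D. thesis, University of Maryland.

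[7] Fuh, C.-D. and Pang, T. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

[8] Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* **49**, 964–980.

[9] Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59**, 1115–1128.

[10] Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* **57**, 357–384.

[11] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

[12] Lehéricy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli* **25**, 464–498.

[13] Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* **40**, 127–143.

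[14] Liu, C.-C. and Narayan, P. (1994). Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. Inform. Theory* **40**, 1167–1180.

[15] Mendes, E. F. Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

[16] Ríos, R. and Rodríguez, L.-A. (2008). Penalized estimate of the number of states in Gaussian linear AR with Markov regime. arXiv:0807.2726.

[17] Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes.* Springer.

[18] Sturman, R. and Stark, J. (2000). Semi-uniform ergodic theorems and applications to forced systems. *Nonlinearity* **13**, 113–143.

[19] van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60**, 3797–3820.
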